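# A short proof of the conditional star system likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dano, Graham and Sbai Sassi (2026) distinguish a taste for transitivity from unobserved homophily using one network observed in four periods. Their main theorem states that a certain conditional likelihood is free of the fixed effects and factors into logit terms, one for each "identifying star system". We give a short, self-contained proof. For a dyad that touches a star system, swapping the system's period 1 and period 2 links has the same effect as swapping the two networks in their entirety. A single likelihood ratio therefore suffices. The argument also covers changing links that do not form stars.

**JEL Codes:** C31, C33, C35

**Keywords:** Network Formation, Transitivity, Conditional Likelihood, Fixed Effects, Dynamic Logit

&nbsp;

Take four consecutive observations of a network and exchange the middle two. Every dyad has as many links as before, and faces the same lagged regressors in a different order. In a logit model, dyad fixed effects cancel from the likelihood ratio of the two sequences. This gives one comparison, however large the network is. To obtain many comparisons, one must exchange the two periods in some parts of the network and not in others. When links depend on friends in common, such a partial exchange also alters the regressors of dyads that were left alone.

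Graham (2016) dealt with this difficulty by working with dyads in stable neighborhoods. Dano, Graham and Sbai Sassi (2026), hereafter DGS, extend the construction to stars. Their main identification result, Theorem 1, factors the resulting conditional likelihood. Its proof is the only one we know of. It uses a separation lemma with four cases, a lemma on dyads spanning two stars, and a three-part lemma tracking counts of common friends. It then sorts dyads into five classes and evaluates seven likelihood ratios.

We prove the same theorem by reducing every partial exchange to the full one. From the position of a dyad touching a star system, either the whole network appears to have been exchanged or none of it has (Lemma 3). There is then no need to distinguish centers from leaves, or to enumerate link histories. Applying the lemma at both ends of a dyad also shows that different stars do not interact.

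The cancellation under the full exchange (Lemma 2) is not new. It is the device of Cox (1958), Chamberlain (1985) and Honoré and Kyriazidou (2000), and is an instance of Lemma 2 of Dano, Honoré and Weidner (2025). To our recollection, the exchange of two entire networks also appears in that paper. The model, the conditioning set and the final summation over swaps follow DGS. Our contribution is the reduction. For approaches that accommodate time-varying covariates, see Gao and Niu (2026).

Section 1 sets out the model. Section 2 proves three short lemmas, states the theorem and extends it beyond stars. Section 3 records a consequence for exact inference. The lemmas and Appendix A.1 make up the entire proof of the theorem, and no outside result is used.

Throughout, $ij=ji$ is an unordered pair of distinct agents. Capital letters are random variables and lower case letters are their values. Boldface marks matrices and sequences of matrices. We write $\Lambda(u)=e^u/(1+e^u)$.

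## 1 The network formation model

There are $N$ agents. For $t=0,1,2,3$, the network $\mathbf D_t=[D_{ijt}]$ is a symmetric binary matrix with zero diagonal, and $R_{ijt}=\sum_k D_{ikt}D_{kjt}$ counts the common friends of $i$ and $j$. Links form according to

$$
D_{ijt}=\mathbf 1\left(\alpha D_{ij,t-1}+\beta R_{ij,t-1}+A_{ij}\ge U_{ijt}\right),\qquad t=1,2,3. \tag{1}
$$

The shocks $U_{ijt}$ are standard logistic, independent across dyads and periods, and independent of $(\mathbf D_0,\mathbf A)$. The joint law of $\mathbf D_0$ and $\mathbf A=[A_{ij}]$ is arbitrary. The parameter of interest is $\theta=(\alpha,\beta)'$.

### Likelihood

Write $\mathbf d=(\mathbf d_0,\mathbf d_1,\mathbf d_2,\mathbf d_3)$ and $x_{ijt}=(d_{ijt},r_{ijt})'$. Let $\pi(\mathbf d_0;\mathbf A)$ be the probability of the initial network given $\mathbf A$. The probability of $\mathbf d$ given $\mathbf A$ is

$$
P(\mathbf d)=\pi(\mathbf d_0;\mathbf A)\prod_{i<j}L_{ij}(\mathbf d),\qquad
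L_{ij}(\mathbf d)=\prod_{t=1}^3\frac{\exp\left(d_{ijt}\,(x_{ij,t-1}'\theta+A_{ij})\right)}{1+\exp\left(x_{ij,t-1}'\theta+A_{ij}\right)}. \tag{2}
$$

## 2 Analysis of the conditional likelihood

### Star systems

Fix a sequence $\mathbf d$ with $P(\mathbf d)>0$. A dyad $ij$ is a *mover* if $d_{ij1}\ne d_{ij2}$. An agent is *static* if it belongs to no mover. The following restates Definitions 2–5 of DGS.

**Definition 1 (Identifying Star System).** A *star system* of size $p\ge2$ is a set of dyads $\mathcal S=\{i_1i_2,\ldots,i_1i_p\}$, with agent set $v(\mathcal S)=\{i_1,\ldots,i_p\}$. It is *identifying* if all its dyads are movers and

(i) no dyad with exactly one agent in $v(\mathcal S)$ is a mover;

(ii) every agent outside $v(\mathcal S)$ that is linked to a member of $v(\mathcal S)$ in period 1 is static;

(iii) no dyad joining two of $i_2,\ldots,i_p$ is a mover.

**Lemma 1 (Separation).** *Let $\mathcal S$ be an identifying star system.*

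*(A) The movers that meet $v(\mathcal S)$ are exactly the dyads of $\mathcal S$, and no other identifying system shares an agent with $\mathcal S$.*

*(B) An agent linked to a member of $v(\mathcal S)$ in period 1 or 2 is in $v(\mathcal S)$ or is static.*

*Proof.* By (i) and (iii), $\mathcal S$ is a connected component of the graph whose edges are the movers. This gives (A). By (i), the links leaving $v(\mathcal S)$ are the same in periods 1 and 2, so (ii) gives (B). ∎

Fix $K\ge2$, and let $\mathcal G$ be the family of identifying star systems of size at most $K$. For $J\subseteq\mathcal G$, let $\mathbf d^J$ be the sequence obtained from $\mathbf d$ by exchanging $d_{ij1}$ and $d_{ij2}$ for every dyad of every system in $J$. These $2^{|\mathcal G|}$ sequences are distinct. They form the conditioning set

$$
\mathbb B_K(\mathbf d)=\{\mathbf d^J: J\subseteq\mathcal G\}.
$$

### Swapping lemmas

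Let $\tilde{\mathbf d}=(\mathbf d_0,\mathbf d_2,\mathbf d_1,\mathbf d_3)$ be the *full swap*, which need not lie in $\mathbb B_K(\mathbf d)$. Define

$$
\tau_{ij}=(d_{ij3}-d_{ij1})(x_{ij2}-x_{ij0})-(d_{ij3}-d_{ij2})(x_{ij1}-x_{ij0}). \tag{3}
$$

**Lemma 2 (Full Swap).** *For every dyad, $L_{ij}(\tilde{\mathbf d})=e^{-\tau_{ij}'\theta}L_{ij}(\mathbf d)$.*

*Proof.* The full swap exchanges $x_{ij1}$ and $x_{ij2}$. In (2) this preserves the product of the denominators and the term $A_{ij}\sum_{t=1}^3 d_{ijt}$. The coefficient of $\theta$ in the exponent of the numerator falls by

$$
(d_{ij1}x_{ij0}+d_{ij2}x_{ij1}+d_{ij3}x_{ij2})-(d_{ij2}x_{ij0}+d_{ij1}x_{ij2}+d_{ij3}x_{ij1})=\tau_{ij}. \qquad ∎
$$

**Lemma 3 (Locality).** *Let $\mathcal S\in\mathcal G$, let $i\in v(\mathcal S)$, and let $j$ be any other agent. For every $J\subseteq\mathcal G$,*

$$
L_{ij}(\mathbf d^J)=\begin{cases}L_{ij}(\tilde{\mathbf d})&\text{if }\mathcal S\in J,\\ L_{ij}(\mathbf d)&\text{if }\mathcal S\notin J.\end{cases}
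$$

*Proof.* Put $\mathbf b=\mathbf d^J$. Put $\mathbf c=\tilde{\mathbf d}$ if $\mathcal S\in J$, and $\mathbf c=\mathbf d$ otherwise. Both sequences agree with $\mathbf d$ in periods 0 and 3, so let $t\in\{1,2\}$.

Swaps affect only movers. By Lemma 1(A), $\mathbf b_t$ and $\mathbf c_t$ therefore have the same $k$th row whenever $k$ is in $v(\mathcal S)$ or is static. By Lemma 1(B), this covers $i$ and every $k$ with $c_{ikt}=1$. Hence $b_{ijt}=c_{ijt}$ and

$$
\sum_k b_{ikt}b_{kjt}=\sum_k c_{ikt}b_{kjt}=\sum_k c_{ikt}c_{kjt}. \tag{4}
$$

Dyad $ij$ thus has the same links and regressors in $\mathbf b$ as in $\mathbf c$, and $L_{ij}(\mathbf b)=L_{ij}(\mathbf c)$. ∎

### The star system likelihood

Let $\mathcal V^o$ be the set of agents belonging to no system in $\mathcal G$. For $\mathcal S\in\mathcal G$, let $\bar{\mathcal S}$ be the set of dyads with one agent in $v(\mathcal S)$ and the other in $v(\mathcal S)\cup\mathcal V^o$. Define

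$$
t_{\mathcal S}=\sum_{ij\in\bar{\mathcal S}}\tau_{ij}
=\sum_{ij\in\bar{\mathcal S}}
\begin{pmatrix}(d_{ij2}-d_{ij1})(d_{ij3}-d_{ij0})\\ (d_{ij3}-d_{ij1})(r_{ij2}-r_{ij0})-(d_{ij3}-d_{ij2})(r_{ij1}-r_{ij0})\end{pmatrix}.
$$

The second expression writes out the coordinates of (3). In the notation of DGS, $t_{\mathcal S}$ is $t_{p\mathbf i}$ and $e^{-\tau_{ij}'\theta}$ is $b(q_{ij};\theta)$. Their Theorem 1 reads as follows.

**Theorem 1 (Conditional Star System Likelihood).** *In model (1), for every $N$, $K$, $\theta$, $\mathbf A$ and $\pi$,*

$$
\frac{P(\mathbf d)}{\sum_{\mathbf b\in\mathbb B_K(\mathbf d)}P(\mathbf b)}
=\prod_{\mathcal S\in\mathcal G}\Big[1+\prod_{ij\in\bar{\mathcal S}}e^{-\tau_{ij}'\theta}\Big]^{-1}
=\prod_{\mathcal S\in\mathcal G}\frac{\exp(t_{\mathcal S}'\theta)}{1+\exp(t_{\mathcal S}'\theta)}. \tag{5}
$$

*In particular, the conditional likelihood depends on neither $\mathbf A$ nor $\pi$.*

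*Proof.* See Appendix A.1.

The theorem also holds when some $A_{ij}$ are infinite, as in the geometric graph example of DGS. For such a dyad, $L_{ij}$ is the indicator that $d_{ij1}$, $d_{ij2}$ and $d_{ij3}$ all take the forced value, and $\tau_{ij}=0$ when they do. Lemma 2 therefore remains true, and the rest of the proof is unchanged.

### Systems other than stars

The shape of a star was used only to prove Lemma 1. The conclusions of that lemma hold for a larger class of systems.

**Definition 2 (Block).** Form the union of the period 1 and period 2 networks and delete the static agents. For each connected component of the remaining graph, the set $\mathcal S$ of movers within it is a *block*, and $v(\mathcal S)$ is the component's agent set.

**Proposition 1 (Block Likelihood).** *The blocks partition the movers, and every identifying star system is a block. Formula (5) holds for any family $\mathcal G$ of blocks, with $\mathcal V^o$, $\bar{\mathcal S}$ and the conditioning set $\{\mathbf d^J:J\subseteq\mathcal G\}$ defined from that family.*

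*Proof.* See Appendix A.2.

### Examples

Take three agents. Suppose there are no links in period 0, that 13 and 23 are present in periods 1, 2 and 3, and that 12 is present in period 2 only. Then $\mathcal S=\{12\}$ is an identifying star system, with $\tau_{12}=(0,1)'$ and $\tau_{13}=\tau_{23}=0$. The conditional likelihood is $\Lambda(\beta)$. A taste for transitivity favors the sequence in which agents 1 and 2 link after acquiring a common friend.

Suppose instead that the three agents have no links in periods 0 and 1, and form a triangle in periods 2 and 3. In co-authorship data, a new three-author team produces this pattern. There is no identifying star system, but the triangle is a block. Each of its dyads has $\tau_{ij}=(1,1)'$, so it contributes $\Lambda(3\alpha+3\beta)$.

## 3 Exact inference on $\alpha$ and $\beta$

The conditioning set is constructed from the data. The next result confirms that all its members would have led to the same set, and describes the distribution on it.

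**Corollary 1 (Independent Swaps).** *We have $\mathbb B_K(\mathbf b)=\mathbb B_K(\mathbf d)$ for every $\mathbf b\in\mathbb B_K(\mathbf d)$. Conditional on $\mathbf D\in\mathbb B_K(\mathbf d)$, define the random set $J$ by $\mathbf D=\mathbf d^J$. The events $\{\mathcal S\in J\}$, $\mathcal S\in\mathcal G$, are then independent with probabilities $\Lambda(-t_{\mathcal S}'\theta)$, whether or not one also conditions on $\mathbf A$.*

*Proof.* See Appendix A.3.

DGS simulate this distribution, at a null value of $\theta$, by a Metropolis–Hastings chain. By Corollary 1, one coin toss per star system gives an exact draw.

## 4 Conclusion

The star system likelihood follows from the classical exchange of two periods in a dynamic logit, together with the locality of common friends. The equalities in (4) hold term by term. The proof is therefore unchanged if $r_{ijt}$ is replaced by any time-invariant function of the set of common friends, such as the indicator that there is at least one.

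The results here concern a network of fixed size. We have not revisited the separate large-network theorems of DGS. It would be useful to know how much precision is gained by using all blocks instead of stars alone.

## References

Chamberlain, G. (1985). Heterogeneity, omitted variable bias, and duration dependence. In J. J. Heckman and B. Singer (eds.), *Longitudinal Analysis of Labor Market Data*. Cambridge University Press.

Cox, D. R. (1958). The regression analysis of binary sequences. *Journal of the Royal Statistical Society, Series B* 20, 215–242.

Dano, K., B. S. Graham and Y. Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.

Dano, K., B. E. Honoré and M. Weidner (2025). Binary choice logit models with general fixed effects for panel and network data. arXiv:2508.11556.

Gao, W. Y. and Y. Niu (2026). Identification in dynamic dyadic network formation models with fixed effects. arXiv:2604.07488.

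Graham, B. S. (2016). Homophily and transitivity in dynamic network formation. NBER Working Paper 22186.

Honoré, B. E. and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68, 839–874.

## Appendix A: Proofs of the main results

### A.1 Proof of Theorem 1 (Conditional Star System Likelihood)

Fix $J\subseteq\mathcal G$. The sets $\bar{\mathcal S}$ are disjoint by Lemma 1(A). For $ij\in\bar{\mathcal S}$, Lemmas 2 and 3 show that passing from $\mathbf d$ to $\mathbf d^J$ multiplies $L_{ij}$ by $e^{-\tau_{ij}'\theta}$ if $\mathcal S\in J$, and leaves it unchanged otherwise.

The remaining dyads are of two kinds, and in both cases $L_{ij}$ is unchanged.

- If $i,j\in\mathcal V^o$, no swap touches row $i$ or row $j$, and these rows determine $L_{ij}$.
- If $i\in v(\mathcal S)$ and $j\in v(\mathcal S')$ for distinct $\mathcal S,\mathcal S'\in\mathcal G$, consider the sequence that swaps $\mathcal S$ alone. Lemma 3, applied first at $i$ and then at $j$, gives $L_{ij}(\tilde{\mathbf d})=L_{ij}(\mathbf d^{\{\mathcal S\}})=L_{ij}(\mathbf d)$. The two values that Lemma 3 allows for $L_{ij}(\mathbf d^J)$ therefore coincide.

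The initial network is also unchanged, so

$$
P(\mathbf d^J)=P(\mathbf d)\prod_{\mathcal S\in J}e^{-t_{\mathcal S}'\theta}. \tag{6}
$$

Summing over $J\subseteq\mathcal G$ gives

$$
\sum_{\mathbf b\in\mathbb B_K(\mathbf d)}P(\mathbf b)=P(\mathbf d)\prod_{\mathcal S\in\mathcal G}\left(1+e^{-t_{\mathcal S}'\theta}\right),
$$

which is (5). ∎

### A.2 Proof of Proposition 1 (Block Likelihood)

A mover joins two non-static agents and is a link in period 1 or 2. It therefore lies within exactly one component of the graph in Definition 2. Each component contains a mover, since its agents are not static. Thus the blocks partition the movers, their agent sets are disjoint, and a block $\mathcal S$ contains every mover meeting $v(\mathcal S)$. A non-static agent linked to $v(\mathcal S)$ in period 1 or 2 lies in the same component. These are the conclusions of Lemma 1 for blocks, so the proofs of Lemma 3 and Theorem 1 apply as written.

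The agents of an identifying star system are non-static and are connected by its dyads. By Lemma 1(B) they form an entire component. By Lemma 1(A) the movers of that component are the dyads of the system. ∎

### A.3 Proof of Corollary 1 (Independent Swaps)

The matrix $\mathbf d_1+\mathbf d_2$ determines $\mathcal G$. Indeed, the movers are its entries equal to 1, and under (i) the links referred to in (ii) are the entries equal to 2 that leave $v(\mathcal S)$. Swaps preserve this matrix, so every $\mathbf d^J$ has the same family $\mathcal G$. Swapping $J$ and then $J'$ amounts to swapping their symmetric difference. Hence $\mathbb B_K(\mathbf d^J)=\mathbb B_K(\mathbf d)$.

The product in (6) does not involve $\mathbf A$, so (6) also holds after $P$ is averaged over $\mathbf A$. In either case, normalizing gives $J$ the conditional probability

$$
\prod_{\mathcal S\in J}\Lambda(-t_{\mathcal S}'\theta)\prod_{\mathcal S\in\mathcal G\setminus J}\Lambda(t_{\mathcal S}'\theta). \qquad ∎
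$$
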